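# A Reciprocal-Moment Proof of Sparsity for Dynamic Multigraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Interaction networks gain edges over time, and a realistic model must add vertices quickly enough to remain sparse. Ghalebi, Mahyar, Grosu, Taylor and Williamson showed that their Dynamic Nonparametric Network Distribution (DNND) is sparse when past edges have bounded total influence and the Pitman–Yor discount $\sigma$ exceeds $1/2$. Their argument counts latent components, quotes an asymptotic formula for Pitman–Yor samples, and applies it at a random sample size. We give a direct proof by bounding the expected *reciprocal* of the number of vertices. The proof rests on a binomial identity and a one-line recursion, and the only property of the Pitman–Yor process it uses is the prediction rule. It gives an explicit bound at every graph size, and it establishes sparsity almost surely as well as in expectation.

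## 1 Introduction

A record of messages or meetings can be viewed as a multigraph that receives one edge per interaction. Such multigraphs usually have far fewer edges than pairs of vertices. Edge-exchangeable models [3, 6] can reproduce this sparsity, but they ignore the order of the interactions. Ghalebi et al. [8] introduced DNND, a hierarchical model in which an endpoint either copies a recent endpoint from its cluster or is drawn from a shared Pitman–Yor measure. Their main theorem states that, under a boundedness assumption on the copying weights, DNND is sparse for $\sigma>1/2$.

Let $V_n$ be the number of vertices in the first $n$ edges. Sparsity asks for a lower bound on $V_n$. A lower bound on $\mathbb E[V_n]$ does not control individual realizations, so the usual almost sure arguments call on a limit theorem for random partitions. An upper bound on $\mathbb E[1/V_n]$ controls the mean and the realizations together, and here it is easy to obtain. Our proof is the chain

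$$
\mathbb E\Big[\frac1{V_n}\Big]\;\le\;\frac1p\,\mathbb E\Big[\frac1{K_n}\Big]\;\le\;\frac{C}{p}\,n^{-\sigma}, \tag{1}
$$

where $K_n$ counts the distinct values in $n$ Pitman–Yor samples and $p$ is a lower bound on the probability of not copying.

**Contributions:** (1) We prove the main theorem of [8], under its original hypotheses, without latent components, random sample sizes, Gamma-function asymptotics or martingale convergence; (2) we obtain almost sure sparsity from the same estimate; (3) we recover the sparsity theorem for the unstructured model of [8] by the same method.

## 2 Background and related work

We first fix the meaning of sparsity (Section 2.1) and state the Pitman–Yor prediction rule (Section 2.2). We then review earlier arguments (Section 2.3) and set up the time-dependent weights used by both models (Section 2.4).

### 2.1 Sparsity of growing multigraphs

Sparsity means that the edge count $n$ is subquadratic in the vertex count. We call a random multigraph sequence

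- *sparse in expectation* if $n/(\mathbb E[V_n])^2\to0$, and
- *almost surely sparse* if $n/V_n^2\to0$ with probability one.

The proofs in [8] concern the first notion, while Crane and Dempsey [6] use the second. We prove both.

### 2.2 Edge-exchangeable multigraphs and the Pitman–Yor process

Let $H\sim\mathrm{PY}(\gamma,\sigma,\Theta)$, with concentration $\gamma>0$, discount $\sigma\in[0,1)$ and diffuse base measure $\Theta$. Given $H$, let $y_1,y_2,\dots$ be i.i.d. samples from $H$. Pairing consecutive samples gives an edge-exchangeable multigraph.

Write $K_n$ for the number of distinct values among $y_1,\dots,y_n$. With $H$ integrated out, the samples follow the two-parameter Chinese restaurant process [9; 10, Section 3.2]. In particular, they obey the *prediction rule*

$$
P\big(y_{n+1}\notin\{y_1,\dots,y_n\}\;\big|\;y_1,\dots,y_n\big)=\frac{\gamma+\sigma K_n}{\gamma+n}. \tag{2}
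$$

We assume nothing else about the Pitman–Yor process.

### 2.3 Sparsity arguments for hierarchical models

**Random sample sizes.** The only earlier proof for DNND that we know is that of [8]. It shows that the expected number of latent components, each of which makes one draw from $H$, is linear in $n$. It then quotes the Gamma-function formula for $\mathbb E[K_m]$ and its asymptotics from Pitman [10], and averages over the random number $m$ of components. The same random-index representation underlies the asymptotic theory of hierarchical species sampling models [4, 7].

**Almost sure growth.** To obtain an almost sure statement along this route, one would add a law of large numbers for the components and Pitman's theorem that $K_m/m^\sigma$ has a strictly positive limit [10, Theorem 3.8]. Pitman proves this theorem with a likelihood-ratio martingale. Bercu and Favaro [1] give a simpler martingale proof, which identifies the limit by computing all of its moments. We do not need the limit to exist.

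**Origins of our ingredients.** The binomial identity in Lemma 1(a) is classical; see Chao and Strawderman [5]. Thinning and passing to a dyadic subsequence are standard devices. The quantity $1/(\gamma+\sigma(K_n-1))$ in our recursion is, up to a deterministic factor, the likelihood ratio between the partitions with concentrations $\gamma-\sigma$ and $\gamma$. It therefore belongs to Pitman's family of martingales, although we verify the recursion directly. Our contribution is to combine these ingredients into the chain (1), which settles the theorem.

### 2.4 Distance-dependent weights

Both models of [8] are built on the distance-dependent Chinese restaurant process (ddCRP) of Blei and Frazier [2]. Edges arrive at fixed times $t_1\le t_2\le\cdots$. When edge $i$ arrives, an earlier edge $j$ has weight $f(d_{i,j})$, where $d_{i,j}=t_i-t_j$ and $f$ is a non-negative, non-increasing decay function. A ddCRP copies the value of an earlier edge with probability proportional to that edge's weight. It takes a new value with probability proportional to a concentration parameter.

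## 3 Reciprocal moments for sparse, dynamic edge sequences

Two elementary facts let us work with reciprocals.

**Lemma 1.**

(a) *If $k\ge1$, $0<p\le1$ and $B\sim\mathrm{Binomial}(k-1,p)$, then $\mathbb E[1/(1+B)]\le 1/(pk)$.*

(b) *If $\mathbb E[1/V_n]\le Cn^{-b}$ for all $n$, with $b>1/2$, then the multigraph is sparse in expectation and almost surely.*

As a first application, consider the unstructured model of [8]. Edge $i$ has a sender $s_i$ and a recipient $r_i$. Each is a new vertex with weight $\tau>0$, and is an existing vertex $v$ with weight

$$
\sum_{j<i:\,s_j=v}f(d_{i,j})+\sum_{j<i:\,r_j=v}f(d_{i,j}).
$$

**Assumption 1.** There are $D<\infty$ and $0\le a<1/2$ with $\sum_{j<i}f(d_{i,j})\le Di^a$ for every $i$. (A negative exponent can always be replaced by $0$.)

**Theorem 1.** *Under Assumption 1, the unstructured model satisfies $\mathbb E[1/V_n]\le(\tau+2Dn^a)/(\tau n)$. It is sparse in expectation and almost surely.*

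Appendix A contains the proofs. The main theorem does not depend on Theorem 1.

## 4 Sparsity of structured multigraphs with temporal dynamics

DNND first assigns cluster labels $z_1,z_2,\dots$ to the edges, using a ddCRP with decay function $f_1$ and concentration $\alpha>0$. Independently, it draws $H\sim\mathrm{PY}(\gamma,\sigma,\Theta)$, where $\gamma>0$ as in [8]. Given the labels, $H$ and the earlier edges, the $i$th sender is generated by

$$
s_i\;\begin{cases}
=s_j & \text{with weight } f_2(d_{i,j}),\ \text{for each } j<i \text{ with } z_j=z_i,\\
\sim H & \text{with weight } \tau>0.
\end{cases} \tag{3}
$$

Recipients follow the same rule, copying earlier recipients and using the same $H$.

**Assumption 2.** There is $D<\infty$ with $\sum_{j<i}f_2(d_{i,j})\le D$ for every $i$.

**Remark.** These are the two assumptions of [8]. They are printed there with the indices of $d$ interchanged. The proofs and examples in that paper show that the sums are meant to run over the weights of earlier edges, as written here.

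**Theorem 2.** *Let Assumption 2 hold and put $p=\tau/(\tau+D)$. For every $n\ge1$, DNND satisfies*

$$
\mathbb E\Big[\frac1{V_n}\Big]\le\frac{(\gamma+1)^2}{\gamma\,p}\;n^{-\sigma}. \tag{4}
$$

*If $\sigma>1/2$, it is sparse in expectation and almost surely.*

The proof, in Appendix A, offers *every* sender a proposal from $H$, including the senders that go on to copy. There are then exactly $n$ proposals, and each distinct value is accepted at its first appearance with probability at least $p$. This gives the first inequality in (1). The second comes from a cancellation in the prediction rule. As in [8], no condition is placed on $f_1$ or $\alpha$.

## 5 Discussion

A single reciprocal moment accounts for the sparsity of both models of [8]. For DNND, the clusters and the temporal dynamics enter only through the constant $1/p$, while the exponent comes from the prediction rule. The estimate is also informative for finite graphs: by Markov's inequality, $P(V_n\le\varepsilon n^\sigma)\le\varepsilon(\gamma+1)^2/(\gamma p)$ for all $n$ and $\varepsilon>0$.

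The proposal construction works for any base measure. Appendix B uses it to justify the remark in [8] that other sparse base measures may replace the Pitman–Yor process, and to show that $\mathbb E[V_n]$ has exact order $n^\sigma$ for $\sigma>0$. Our argument does not address the degree distributions simulated in [8].

## Broader impacts

This work concerns the proof of a property of an existing model and introduces no data or algorithms. The privacy and fairness considerations raised in [8] apply unchanged to uses of that model.

# Supplementary material

## A Proofs

**Proof of Lemma 1.** (a) Since $\frac1j\binom{k-1}{j-1}=\frac1k\binom kj$,

$$
\mathbb E\Big[\frac1{1+B}\Big]=\frac1{pk}\sum_{j=1}^k\binom kj p^j(1-p)^{k-j}\le\frac1{pk}.
$$

(b) Jensen's inequality gives $\mathbb E[V_n]\ge n^b/C$, which implies sparsity in expectation. The series $\sum_j 2^{j/2}/V_{2^j}$ has finite mean, so its terms tend to zero almost surely. Since $V_n$ is non-decreasing, $\sqrt n/V_n\le\sqrt2\cdot2^{j/2}/V_{2^j}$ for $2^j\le n<2^{j+1}$. Hence $n/V_n^2\to0$ almost surely. $\square$

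**Theorem 1, restated.** *Under Assumption 1, the unstructured model satisfies $\mathbb E[1/V_n]\le(\tau+2Dn^a)/(\tau n)$. It is sparse in expectation and almost surely.*

*Proof.* The first sender is new. Whatever the earlier edges are, sender $i\le n$ is new with probability

$$
\frac{\tau}{\tau+2\sum_{j<i}f(d_{i,j})}\;\ge\; p_n:=\frac{\tau}{\tau+2Dn^a}.
$$

So $V_n$ stochastically dominates $1+\mathrm{Binomial}(n-1,p_n)$. Apply Lemma 1(a), and then Lemma 1(b) with $b=1-a$. $\square$

**Theorem 2, restated.** *Under Assumption 2, DNND satisfies $\mathbb E[1/V_n]\le\frac{(\gamma+1)^2}{\gamma p}\,n^{-\sigma}$, where $p=\tau/(\tau+D)$. If $\sigma>1/2$, it is sparse in expectation and almost surely.*

*Proof.* Condition throughout on the cluster labels, which are independent of $H$.

*Thinning.* By (3), sender $i$ draws from $H$ with probability

$$
q_i=\frac{\tau}{\tau+\sum_{j<i:\,z_j=z_i}f_2(d_{i,j})}\ge p,\qquad q_1=1.
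$$

This probability depends on neither $H$ nor the earlier vertices. We may therefore draw proposals $y_1,y_2,\dots$ i.i.d. from $H$ in advance. Sender $i$ accepts $y_i$ if an independent coin with success probability $q_i$ succeeds, and otherwise copies according to (3).

Fix the proposals, and mark the first occurrence of each of the $K_n$ distinct values among $y_1,\dots,y_n$. The accepted marked proposals are distinct vertices of the graph, and $y_1$ is always one of them. So, given the proposals, $V_n$ stochastically dominates $1+\mathrm{Binomial}(K_n-1,p)$. Lemma 1(a) gives

$$
\mathbb E[1/V_n]\le p^{-1}\,\mathbb E[1/K_n]. \tag{5}
$$

*Recursion.* Put $R_n=1/(\gamma+\sigma(K_n-1))$, so that $R_1=1/\gamma$. If $y_{n+1}$ repeats an earlier value, then $R_{n+1}=R_n$. If it is new, then $R_n-R_{n+1}=\sigma R_n/(\gamma+\sigma K_n)$. By (2), the second case has conditional probability $(\gamma+\sigma K_n)/(\gamma+n)$. The factor $\gamma+\sigma K_n$ cancels, leaving

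$$
\mathbb E[R_{n+1}]=\Big(1-\frac{\sigma}{\gamma+n}\Big)\mathbb E[R_n].
$$

Using $1-x\le e^{-x}$ and $\sum_{j=1}^{n-1}\frac1{\gamma+j}\ge\log\frac{\gamma+n}{\gamma+1}$, we obtain

$$
\mathbb E[R_n]\le\frac1\gamma\Big(\frac{\gamma+1}{\gamma+n}\Big)^{\sigma}\le\frac{\gamma+1}{\gamma}\,n^{-\sigma}. \tag{6}
$$

Since $K_n\ge1$, we have $1/K_n\le(\gamma+1)R_n$, so (5) and (6) give the stated bound. For $\sigma>1/2$, Lemma 1(b) gives sparsity. $\square$

## B Other base measures and the exact growth rate

This appendix is not needed for Theorems 1 and 2.

**Proposition 1.** *Let Assumption 2 hold, and let $H$ in (3) be any random probability measure independent of the cluster labels. In either sense of Section 2.1, the resulting multigraph is sparse if and only if the edge-exchangeable multigraph sampled from $H$ is sparse. If $H\sim\mathrm{PY}(\gamma,\sigma,\Theta)$ with $0<\sigma<1$, then $\mathbb E[V_n]$ lies between two positive constant multiples of $n^\sigma$.*

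*Proof.* Give each endpoint $s_1,r_1,s_2,r_2,\dots$ its own proposal $y_\ell\sim H$ and its own independent uniform variable $u_\ell$ on $[0,1]$. An endpoint of edge $i$ accepts its proposal when $u_\ell\le q_i$. The first $2n$ proposals form an edge-exchangeable multigraph with $n$ edges and $K_{2n}$ vertices.

Every vertex of DNND originates in a proposal, so $V_n\le K_{2n}$. On the other hand, $V_n$ is at least the number of first occurrences $\ell\le2n$ with $u_\ell\le p$. Given the proposals, the uniform variables at first occurrences are i.i.d. Taking expectations gives

$$
p\,\mathbb E[K_{2n}]\le\mathbb E[V_n]\le\mathbb E[K_{2n}].
$$

The strong law of large numbers gives $\liminf_n V_n/K_{2n}\ge p$ almost surely on the event $\{K_n\to\infty\}$. These comparisons prove the equivalence.

In the Pitman–Yor case, the lower bound on $\mathbb E[V_n]$ follows from (4) and Jensen's inequality. For the upper bound, iterating (2) gives

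$$
\mathbb E[\gamma+\sigma K_m]=(\gamma+\sigma)\prod_{j=1}^{m-1}\Big(1+\frac{\sigma}{\gamma+j}\Big)\le(\gamma+\sigma)(em)^\sigma .
$$

Take $m=2n$ and use $V_n\le K_{2n}$. $\square$
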